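# Blind deconvolution and the price of calibration in a diffusion model, with application to transdermal blood alcohol monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in the diffusion model for transdermal alcohol sensors, a single record that ends with the wearer sober determines the blood alcohol curve up to the gain of the sensor. No calibration data are needed, and the diffusivity of the skin may be any unknown measurable function of depth that is bounded away from zero and infinity. We then determine the statistical cost of omitting calibration. Suppose the curve has $r$ bounded derivatives and the diffusivity has bounded variation and Hölder smoothness $s\ge0$. The minimax uniform risk from $n$ readings is of exact order $(\log n)^{-\min(2r,\,1+s/2)}$, against $(\log n)^{-2r}$ for known skin. Calibration therefore improves the rate if and only if $s<4r-2$. For $s>4r-2$ it does not even improve the leading constant. The bounds are attained by a uniform confidence band that has guaranteed coverage of the true curve at every sample size. For constant diffusivity we also give a $\sqrt n$-consistent, asymptotically normal $M$-estimator that uses no breath data.

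*Key words and phrases:* blind deconvolution, diffusion model, blood alcohol, minimax risk, inverse spectral problem, uniform confidence bands.

## 1 Introduction and background

The aim of this work is to recover a person's blood alcohol concentration (BAC) from the transdermal alcohol concentration (TAC) recorded by a wearable sensor, when nothing has been measured about the skin beforehand. Skin delays and smooths the signal by amounts that vary between people and occasions. The usual remedy is a laboratory session in which the subject drinks and gives breath samples while wearing the sensor (Rosen et al., 2014).

Allayioti et al. (2020) put this procedure on a statistical footing. For a discretized diffusion model they prove asymptotic normality of the calibrated parameters, and they obtain asymptotic confidence bands for a finite dimensional, regularized approximation of the BAC curve. They name the burden of calibration as the next obstacle to remove. Existing substitutes include drinking diaries (Dai et al., 2016) and population models fitted to paired breath and skin data (Sirlanci et al., 2018). Both learn about the skin from information outside the TAC record.

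Previous statistical work treats causal deconvolution with a known kernel (Abramovich et al., 2013) and density deconvolution with an auxiliary sample from the kernel (Johannes, 2009). Without such a sample, even one unknown scale parameter can slow the rate (Butucea and Matias, 2005). Schwarz and Van Bellegem (2010) identify an unknown Gaussian variance by requiring the signal to vanish somewhere, and Gassiat et al. (2022) identify an unknown noise law from dependence within a multivariate signal.

In inverse problems, Pierce (1979) and Suzuki and Murayama (1980) read eigenvalues from a boundary trace of the heat equation. Feizmohammadi (2025) and Chen et al. (2026) recover coefficients together with an initial state from one passive observation, under structural assumptions. We know of no earlier optimal rates for an unknown boundary input acting through an unknown diffusive medium.

In this paper we show that the record calibrates itself, up to a constant factor, and we find out exactly when this is as good as knowing the skin. For BAC curves with Lipschitz constant $M$ the results are as follows, where $\ell$ is the effective thickness of the skin.

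| Skin | Minimax uniform risk |
|---|---|
| known, of bounded variation | $\sim \pi M\ell^2(\log n)^{-2}$ |
| unknown, smoothness $s>2$ | the same, including the constant |
| unknown, bounded variation and smoothness $0\le s\le2$ | $\asymp(\log n)^{-1-s/2}$ |
| unknown, measurable | $O((\log n)^{-1/2})$ |

Once the wearer is sober, the TAC is a sum of decaying exponentials. Since BAC is nonnegative, every decay rate of the skin is present, and these rates determine the kernel. This extends the idea of Wagner and Nelson (1963), who use the terminal decay rate of a one-compartment model to reconstruct drug absorption. The difficulty is that $n$ readings may reveal only about $\sqrt{\log n}$ rates, whereas deconvolution at the optimal bandwidth involves about $\log n$ of them. Our main step is a sharp bound on the joint effect of the rates that are not seen.

Several tools are classical. We use the inversion operators of Hirschman and Widder (1955), biorthogonal functions in the manner of Fattorini and Russell (1971), and Krein systems (see Denisov, 2006). We also use the link between minimax risk and optimal recovery (Donoho, 1994). Stability from finitely many spectral data has been studied for recovering a potential from two spectra (Marletta and Weikard, 2005). Here there is only one spectrum, and the coefficient itself is not identifiable. For known skin the problem is the sideways heat equation, where logarithmic rates are familiar (Tautenhahn, 1997), and we include that case as a benchmark.

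The rest of this section describes the model and the estimator. Section 2 states the main results and recovers the decay rates. Section 3 passes from finitely many rates to the whole transfer function. Section 4 proves the risk bounds, and Section 5 treats constant diffusivity.

### 1.1 Diffusion model

Let $x(t,\zeta)$ be the ethanol concentration at time $t$ and depth $\zeta\in[0,1]$. It solves
$$
\partial_tx=\partial_\zeta(a\,\partial_\zeta x),\qquad a\,\partial_\zeta x|_{\zeta=1}=g(t),\qquad a\,\partial_\zeta x|_{\zeta=0}=x|_{\zeta=0},\qquad x(0,\cdot)=0. \tag{1}
$$
The TAC is $f_{a,g}(t)=x(t,0)$. The input is $g=q_2\mu$, where $\mu$ is the BAC and $q_2>0$ is a gain. The model of Allayioti et al. (2020) is the case $a\equiv q_1$. Only the product $q_2\mu$ enters (1), so we estimate $g$, and return to the scale in Remark 2.1.

Fix $A>1$ and let $\mathcal A$ be the set of measurable functions $a:[0,1]\to[A^{-1},A]$. For $z\in\mathbb C$ let $(u,v)$ solve
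$$
u'=v/a,\qquad v'=zu,\qquad u(0)=v(0)=1,\qquad\text{and set}\quad D_a(z)=v(1). \tag{2}
$$
Then $D_a$ is entire and $D_a(0)=1$. Gronwall's inequality applied to $(|z|^{1/2}u,v)$ gives $|D_a(z)|\le Ce^{C|z|^{1/2}}$.

The zeros of $D_a$ are simple. They are the points $-\lambda_k$, where $0<\lambda_1<\lambda_2<\cdots$ are the eigenvalues of the form $\int_0^1a\,u'^2+u(0)^2$ in $L^2(0,1)$. For $a\equiv1$ we have $D_1(\kappa^2)=\cosh\kappa+\kappa\sinh\kappa$. The eigenvalues are then $\omega_0^2,\omega_1^2,\dots$, where
$$
\omega_j\tan\omega_j=1,\qquad j\pi<\omega_j<(j+\tfrac12)\pi,\qquad \omega_j=j\pi+O(1/j).
$$
The min-max principle and Hadamard's theorem give
$$
A^{-1}\omega_{k-1}^2\le\lambda_k\le A\,\omega_{k-1}^2,\qquad D_a(z)=\prod_{k\ge1}(1+z/\lambda_k). \tag{3}
$$

Write $\mathcal L\phi(z)=\int_{\mathbb R}e^{-zt}\phi(t)\,dt$ and $e_\lambda(t)=\lambda e^{-\lambda t}1_{t>0}$. Transforming (1) gives $\mathcal Lf_{a,g}=\mathcal Lg/D_a$. Hence
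$$
f_{a,g}=H_a*g,\qquad\text{where $H_a$ is the density of }\sum_kE_k/\lambda_k \tag{4}
$$
and the $E_k$ are independent standard exponentials.

We will use one more consequence of (3). Suppose $\lambda_k^*\ge\lambda_k$ for all $k$, and let $D^*(z)=\prod_k(1+z/\lambda_k^*)$. Comparing factors shows that $D^*/D_a$ is the Laplace transform of the law of
$$
\sum_kI_kE_k/\lambda_k,\qquad I_k\sim\text{Bernoulli}(1-\lambda_k/\lambda_k^*), \tag{5}
$$
with all variables independent.

### 1.2 Estimation from partial sums of residuals

We observe
$$
Y_j=f_{a,g}(t_j)+\epsilon_j,\qquad t_j=jT/n,\quad 1\le j\le n,
$$
where the errors are independent, with mean zero and variance at most $\sigma^2$.

Fix $\tau\in(0,T)$, and let $\mathcal G$ be the set of bounded measurable $g\ge0$ on $\mathbb R$ that vanish outside $[0,\tau]$. Thus the wearer is sober during a final stretch of the record, which may be arbitrarily short. The actual time of return to sobriety need not be known. For an integer $r\ge1$, let $\mathcal G_r$ consist of those $g\in\mathcal G$ for which $g^{(r-1)}$ is $M$-Lipschitz on $\mathbb R$.

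Given a class $\mathcal B\subset\mathcal A$ and $\alpha\in(0,1)$, define
$$
\mathcal C=\Big\{(a,g)\in\mathcal B\times\mathcal G_r:\ \max_{k\le n}\Big|\sum_{j\le k}\big(Y_j-f_{a,g}(t_j)\big)\Big|<\sigma\sqrt{n/\alpha}\Big\}. \tag{6}
$$
Let $g^-(t)$ and $g^+(t)$ be the infimum and supremum of $g(t)$ over $\mathcal C$, both taken to be zero if $\mathcal C$ is empty. They are measurable because membership in $\mathcal C$ is an open condition on the data. This is a strict bounds construction in the sense of Stark (1992).

By Kolmogorov's inequality, $\mathcal C$ contains the true pair with probability at least $1-\alpha$. So $[g^-,g^+]$ is a uniform confidence band for every $n$. Our estimator is the midpoint $\widehat g=(g^-+g^+)/2$, computed with $\alpha=e^{-\sqrt{\log n}}$.

## 2 Blind deconvolution: identifiability, rates, and sharp constant

### 2.1 Set up and summary of results

Let $\mathcal A_0$ be the set of $a\in\mathcal A$ with total variation at most $A$. This class allows layered skin with unknown interfaces.

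For $s>0$ write $s=m+\nu$, with $m$ an integer and $0<\nu\le1$. Let $\|a\|_{C^s}$ be the largest of the supremum norms of $a,\dots,a^{(m)}$ and the $\nu$-Hölder constant of $a^{(m)}$. Put
$$
\mathcal A_s=\{a\in\mathcal A_0:\|a\|_{C^s}\le A\},\qquad \ell(a)=\int_0^1a^{-1/2}.
$$
Throughout, $\|\cdot\|$ is the supremum norm. The letters $C$ and $c$ denote positive constants that depend only on $A,M,T,\tau,r,s,\sigma$, and on $\eta$ where that parameter appears.

**Theorem 2.1.** *Let $a,\tilde a\in\mathcal A$ and $g,\tilde g\in\mathcal G$. If $f_{a,g}=f_{\tilde a,\tilde g}$ on $[0,T]$, then $g=\tilde g$ almost everywhere. If moreover $\|g\|_1>0$, then $D_a=D_{\tilde a}$.*

For independent $\mathcal N(0,\sigma^2)$ errors, define the minimax risk
$$
\mathcal R_n(\mathcal B)=\inf_{\check g}\ \sup_{a\in\mathcal B,\ g\in\mathcal G_r}E\|\check g-g\|,
$$
the infimum being over all estimators. Perfect calibration corresponds to $\mathcal B=\{a\}$. Let
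$$
\rho_n(a)=\mathcal K_rM\left(\frac{2\ell(a)^2}{\log^2n}\right)^r,\qquad\text{where}\quad \mathcal K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}
$$
is Favard's constant. In particular $\mathcal K_1=\pi/2$. The following is our main result.

**Theorem 2.2.** *Let $r\ge1$ and $s\ge0$, and let $n\to\infty$.*

*(a) For every $a\in\mathcal A_0$, we have $\mathcal R_n(\{a\})\sim\rho_n(a)$.*

*(b) Without calibration,*
$$
\mathcal R_n(\mathcal A_s)\asymp(\log n)^{-\min(2r,\,1+s/2)}\qquad\text{and}\qquad\mathcal R_n(\mathcal A)=O\big((\log n)^{-1/2}\big).
$$

*(c) If $s>4r-2$, the estimator $\widehat g$ built from $\mathcal B=\mathcal A_s$ satisfies*
$$
\sup_{g\in\mathcal G_r}E\|\widehat g-g\|\le(1+o(1))\,\rho_n(a)\qquad\text{uniformly in }a\in\mathcal A_s.
$$

*All the upper bounds are attained by $\widehat g$ under the general errors of Section 1.2. For fixed $\alpha$, they also hold for the half-width $\|g^+-g^-\|/2$ whenever $\mathcal C$ contains the true pair.*

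**Remark 2.1.** No method can separate $q_2$ from $\mu$ in (1), but one number suffices to do so. Let $\Phi$ be a positively homogeneous functional that is Lipschitz in the supremum norm, and suppose $\Phi(\mu)=\phi_0>0$ is known. Then $\mu=\phi_0g/\Phi(g)$. Substituting $\widehat g$, with the denominator kept above a known positive lower bound for $\Phi(g)$, preserves the upper rates. Examples are one exact BAC value, or the largest hourly decline of the BAC, which is a property of metabolism and involves neither skin nor device.

**Remark 2.2.** We do not determine the constant when $s\le4r-2$. Nor do we determine the exact order of $\mathcal R_n(\mathcal A)$, which lies between $(\log n)^{-1}$ and $(\log n)^{-1/2}$. Computing the band is a nonconvex problem that we do not study.

### 2.2 Decay rates and identifiability

In this subsection $(a,g)$ and $(\tilde a,\tilde g)$ are two pairs in $\mathcal A\times\mathcal G$, with TAC curves $f,\tilde f$ and eigenvalues $\lambda_k,\tilde\lambda_k$. Put
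$$
\Delta=\sup_{t\le T}\Big|\int_0^t(f-\tilde f)\Big|,\qquad d=T-\tau,\qquad t_*=\tau+d/2.
$$
By (3) we have $P(\sum_kE_k/\lambda_k\le d)\ge c$. Hence (4) gives $c\|g\|_1\le\int_0^Tf\le\|g\|_1$, and therefore
$$
\|\tilde g\|_1\le C(\|g\|_1+\Delta),\qquad\|g\|_1\le C(\|\tilde g\|_1+\Delta). \tag{7}
$$

Call a real continuous function $\phi$ *admissible* if it is supported in $[-d/4,d/4]$ and $\mathcal L\phi(i\omega)=O(e^{-c'|\omega|^{2/3}})$ for some $c'>0$. Cutoff functions of Gevrey order $3/2$ are admissible, and they exist with arbitrarily small support (Hörmander, 1990, Sections 1.3 and 1.4). Fix an even admissible $\chi$ with $0\le\chi\le1$ and $\chi=1$ near zero.

Let $P$ be a product of factors $1+z/\lambda$, with $\lambda>0$, such that $P(x)\le Ce^{C\sqrt x}$ for $x\ge0$. For admissible $\phi$, define $P(\partial)\phi$ as the function with Fourier transform $P(i\omega)\mathcal L\phi(i\omega)$. By dominated convergence it is the uniform limit of the partial products applied to $\phi$. It is therefore supported in $[-d/4,d/4]$, and its Laplace transform is $P\,\mathcal L\phi$ on all of $\mathbb C$. One integration by parts gives
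$$
\big|\big((f-\tilde f)*P(\partial)\phi\big)(t)\big|\le C\Delta\int_{\mathbb R}|\omega P(i\omega)\mathcal L\phi(i\omega)|\,d\omega\qquad\text{for }t\le t_*. \tag{8}
$$

**Lemma 2.1.** *For every $k\ge1$, we have $\|g\|_1\,|D_{\tilde a}(-\lambda_k)|\le C\Delta e^{T\lambda_k}$.*

*Proof:* Let $P_k(z)=D_a(z)/(1+z/\lambda_k)$ and $P=P_kD_{\tilde a}$. By (4),
$$
\tilde f*P(\partial)\chi=\tilde g*P_k(\partial)\chi,\qquad f*P(\partial)\chi=(g*e_{\lambda_k})*D_{\tilde a}(\partial)\chi.
$$
The first function vanishes at $t_*$, since its support ends by $\tau+d/4$. For $t\ge\tau$ we have $(g*e_\lambda)(t)=\lambda e^{-\lambda t}\mathcal Lg(-\lambda)$. So the value of the second function at $t_*$ is
$$
\lambda_ke^{-\lambda_kt_*}\,\mathcal Lg(-\lambda_k)\,D_{\tilde a}(-\lambda_k)\,\mathcal L\chi(-\lambda_k).
$$
Nonnegativity gives $\mathcal Lg(-\lambda_k)\ge\|g\|_1$, and since $\chi$ is even, $\mathcal L\chi(-\lambda_k)\ge\|\chi\|_1$. On the imaginary axis $|P|\le|D_aD_{\tilde a}|$, so the right side of (8) is at most $C\Delta$, uniformly in $k$. ∎

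*Proof of Theorem 2.1:* Here $\Delta=0$. By (7) we may assume that both inputs are nonzero. Lemma 2.1, applied in both directions, shows that the two spectra coincide, so $D_a=D_{\tilde a}$ by (3). Now (8) with $P=D_a$ gives $(g-\tilde g)*\phi=0$ on $[0,\tau]$ for every admissible $\phi$. Let $\phi$ run through an approximate identity. ∎

**Lemma 2.2.** *There is $c_1>0$ such that the following holds for all large $L$. If $\Delta\le e^{-L}$ and $\|g\|_1\ge e^{-L/4}$, then*
$$
|\lambda_k-\tilde\lambda_k|\le e^{-L/4}\qquad\text{for }k\le K:=\lfloor c_1\sqrt L\rfloor.
$$

*Proof:* In (2) take $z=-\lambda$, with $\lambda$ real, $|\lambda|\le\Lambda$ and $\Lambda\ge1$. Write $v+iu=Be^{i\theta}$. Then $|(\log B)'|\le A+\Lambda$. The identity $(v\,\partial_\lambda u-u\,\partial_\lambda v)'=u^2$ gives
$$
\partial_\lambda\theta(1)=B(1)^{-2}\int_0^1u^2.
$$
Since $u(0)=1$ and $|u'|\le AB$, both $B(1)$ and $\partial_\lambda\theta(1)$ lie in $[e^{-C\Lambda},e^{C\Lambda}]$. As $D_a(-\lambda)=B(1)\cos\theta(1)$, we obtain two facts for every $a\in\mathcal A$:

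1. Distinct eigenvalues in $[0,\Lambda]$ are at least $e^{-C\Lambda}$ apart.
2. Each $\lambda\in[0,\Lambda-1]$ is within $2e^{2C\Lambda}|D_a(-\lambda)|$ of an eigenvalue, provided that this quantity is at most one.

By (7), $\|\tilde g\|_1\ge ce^{-L/4}$. Take $\Lambda$ to be a small multiple of $L$, and then $c_1$ so small that $\lambda_K,\tilde\lambda_K\le\Lambda-1$. Put $\varepsilon=e^{-L/4}$. By Lemma 2.1 and the second fact, each of the first $K$ eigenvalues of either skin is within $\varepsilon$ of some eigenvalue of the other. By the first fact, the gaps in $[0,\Lambda]$ exceed $2\varepsilon$.

We match the indices by induction on $k$. Suppose, say, that $\lambda_k\le\tilde\lambda_k$, and choose $j$ with $|\lambda_k-\tilde\lambda_j|\le\varepsilon$. If $j<k$, the induction hypothesis gives $|\lambda_k-\lambda_j|\le2\varepsilon$, which is impossible. Hence $\tilde\lambda_k\le\tilde\lambda_j\le\lambda_k+\varepsilon$. ∎

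## 3 From finitely many decay rates to the transfer function

We show that the first $K$ eigenvalues of $a\in\mathcal A_s$ determine $\log D_a(z)$ to within $O(K^{-s-2}|z|)$ away from the negative axis. We then construct a skin for which this error is attained.

### 3.1 Krein's equation

Let $a$ be continuously differentiable, and write $\ell=\ell(a)$. Set
$$
y=\int_\zeta^1a^{-1/2}\in[0,\ell],\qquad p(y)=a(\zeta)^{1/2},\qquad b=\frac{p'}{2p}.
$$
With $z=\kappa^2$, equation (2) becomes $(pU')'=\kappa^2pU$. Let $U$ be the solution with $U(0)=1$ and $U'(0)=0$. Evaluating its Wronskian with $u$ at both ends gives
$$
D_a(\kappa^2)=U(\ell)+p(\ell)U'(\ell).
$$
The function $Z(y,\kappa)=(p(y)/p(0))^{1/2}(U+U'/\kappa)$ satisfies
$$
\partial_yZ(y,\kappa)=\kappa Z(y,\kappa)+b(y)Z(y,-\kappa),\qquad Z(0,\kappa)=1. \tag{9}
$$
Let $G$ solve the Volterra equation
$$
G(y,t)=b(t)+\int_t^yb(x)G(x,x-t)\,dx,\qquad0\le t\le y\le\ell, \tag{10}
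$$
and put $\Gamma b=G(\ell,\cdot)$. Substitution into the integral form of (9) shows that $Z(y,\kappa)=e^{\kappa y}(1+\int_0^yG(y,t)e^{-2\kappa t}dt)$. Hence, with $\gamma=\Gamma b$,
$$
D_a(\kappa^2)=\frac12\Big(\frac{p(0)}{p(\ell)}\Big)^{1/2}\sum_\pm\big(1\pm p(\ell)\kappa\big)e^{\pm\kappa\ell}\Big(1+\int_0^\ell\gamma(t)e^{\mp2\kappa t}dt\Big). \tag{11}
$$

**Lemma 3.1.**

*(i) For $y\le\ell$, we have $\|G(y,\cdot)\|_1\le e^{\|b\|_1}-1$.*

*(ii) If $s>0$ and $a\in\mathcal A_s$ is smooth, then $t\mapsto\int_0^t\Gamma b$ has $C^s[0,\ell]$ norm at most $C$.*

*(iii) Let $\ell=1$. For integers $N,K\ge1$ put*
$$
\|b\|_{N,K}=\|b\|_1+\sum_{j=0}^NK^{-j-1}\|b^{(j)}\|.
$$
*There is $\varepsilon_N>0$, independent of $K$, such that every smooth $\gamma$ with $\|\gamma\|_{N,K}\le\varepsilon_N$ equals $\Gamma b$ for some $b\in W^{N,\infty}$ with $\|b\|_{N,K}\le2\|\gamma\|_{N,K}$.*

*Proof:* For (i), integrate the absolute value of (10) in $t$ and apply Gronwall's inequality.

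For smooth $b$, the derivative $G_j=\partial_t^jG$ satisfies
$$
G_j(y,t)=b_j(t)+(-1)^j\int_t^yb(x)G_j(x,x-t)\,dx, \tag{12}
$$
where $b_0=b$ and
$$
b_{j+1}(t)=b_j'(t)-(-1)^jb(t)G_j(t,0),\qquad G_j(t,0)=b_j(0)+(-1)^j\int_0^tb\,b_j. \tag{13}
$$
Apply Gronwall's inequality to (12), and also to its integrals over intervals $I$. This gives
$$
\|G_j\|\le e^{\|b\|_1}\|b_j\|,\qquad\sup_{|I|\le h}\Big|\int_IG_j(y,t)\,dt\Big|\le e^{\|b\|_1}\sup_{|I|\le h}\Big|\int_Ib_j\Big|. \tag{14}
$$

In (ii) we have $\|b\|_1\le C$ and $\|\log p\|_{C^s}\le C$. Write $s=m+\nu$ as before. By induction in (13), $\int_0^tb_j$ is bounded in $C^{s-j}$ for $j\le m$. Now use the first bound in (14) for $j<m$ and the second for $j=m$.

For (iii), note that $\Gamma$ commutes with the rescaling $b\mapsto K^{-1}b(\cdot/K)$. So it suffices to treat the norm $\|\cdot\|_{N,1}$ on an interval of arbitrary length, with constants independent of that length.

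Let $b$ be smooth with $\|b\|_{N,1}\le\varepsilon\le1/2$. By induction in (13), $b_j-b^{(j)}$ and its derivatives up to order $N-j$ are bounded by $C_N\varepsilon^2$. Together with (i), (12) and (14), this gives
$$
\|\Gamma b-b\|_{N,1}\le C_N\varepsilon^2.
$$
Subtracting (10) for two such functions gives $\sup_y\|G(y,\cdot)-\tilde G(y,\cdot)\|_1\le C\|b-\tilde b\|_1$, and then
$$
\|(\Gamma b-b)-(\Gamma\tilde b-\tilde b)\|_1\le C\varepsilon\|b-\tilde b\|_1.
$$
For small $\varepsilon_N$, the iteration $b\mapsto\gamma-(\Gamma b-b)$, started at $\gamma$, therefore stays in the ball of radius $2\|\gamma\|_{N,1}$ and converges in $L^1$. Its limit is the required function. ∎

Define $\log D_a(z)=\sum_k\log(1+z/\lambda_k)$, using principal branches. For $\operatorname{Re}\kappa>0$ write $X=|\kappa|/\operatorname{Re}\kappa$. We need an expansion whose error grows only polynomially in $X$ as $\kappa$ approaches the imaginary axis.

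**Lemma 3.2.** *For $a\in\mathcal A_s$ there are numbers $c_j(a)$, bounded by $C$, such that for $\operatorname{Re}\kappa>0$ and $|\kappa|\ge1$,*
$$
\Big|\log D_a(\kappa^2)-\ell\kappa-\log\kappa-\sum_{0\le j<s}c_j(a)\kappa^{-j}\Big|\le C|\kappa|^{-s}X^{s+2}. \tag{15}
$$
*In particular, uniformly over $a\in\mathcal A_0$ and $\omega\in\mathbb R$,*
$$
|D_a(i\omega)|\asymp(1+|\omega|)^{1/2}e^{\ell\sqrt{|\omega|/2}}. \tag{16}
$$

*Proof:* By extension and mollification, $a$ is an almost everywhere limit of smooth members of the same class with a larger $A$. Along such a sequence $\ell$ converges and $D_a$ converges locally uniformly. Along a subsequence the bounded coefficients converge too. So we may assume that $a$ is smooth.

First take $s=0$. The function $\Psi(\kappa)=D_a(\kappa^2)e^{-\ell\kappa}/(1+\kappa)$ has no zeros in the right half-plane. By (11) and Lemma 3.1(i), $|\Psi|\le C$ there.

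We next bound $\Psi$ below on the positive axis. For $\kappa>0$ we have $U,U'\ge0$, and so $|Z(y,-\kappa)|\le Z(y,\kappa)$. Then (9) gives $Z(\ell,\kappa)\ge e^{\kappa\ell-\|b\|_1}$. Moreover $((pU')^2)'=\kappa^2p^2(U^2)'$, which gives $U(\ell)\le1+CU'(\ell)/\kappa$. Hence $U'(\ell)\ge c\kappa e^{\kappa\ell}$ for large $\kappa$. Since also $D_a(\kappa^2)\ge1$, we get $\Psi\ge c$ on $(0,\infty)$.

Thus $h=\log(C/\Psi)$ has nonnegative real part, and it is real and bounded on $(0,\infty)$. With $w=(\kappa-|\kappa|)/(\kappa+|\kappa|)$, Carathéodory's inequality gives
$$
|h(\kappa)|\le h(|\kappa|)\,\frac{1+|w|}{1-|w|}\le CX.
$$
Therefore
$$
|\log D_a(\kappa^2)-\ell\kappa-\log\kappa|\le CX\qquad\text{for }|\kappa|\ge1. \tag{17}
$$
This proves (15) for $s=0$, and also (16).

Now let $s>0$ and $\operatorname{Re}\kappa\ge1$. Integrate $\int_0^\ell\gamma(t)e^{-2\kappa t}dt$ by parts once, and expand $\int_0^t\gamma$ at zero using Lemma 3.1(ii). The result is a polynomial in $1/\kappa$, with bounded coefficients and no constant term, plus an error of order
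$$
|\kappa|(\operatorname{Re}\kappa)^{-s-1}=|\kappa|^{-s}X^{s+1}.
$$
The same holds with $\gamma(\ell-t)$ in place of $\gamma(t)$. So (11) gives
$$
\frac{D_a(\kappa^2)}{\kappa e^{\ell\kappa}}=\frac{\sqrt{p(0)p(\ell)}}2+\sum_{1\le j<s}c_j'\kappa^{-j}+O(|\kappa|^{-s}X^{s+1}),\qquad|c_j'|\le C.
$$
In the region where $|\kappa|^{-s}X^{s+1}$ is below a small constant, we have $\operatorname{Re}\kappa\ge1$, and taking logarithms gives (15). The branches agree because circular arcs join each point of this region to the positive axis within the region. Outside the region, $X\le C|\kappa|^{-s}X^{s+2}$, and (15) follows from (17). ∎

### 3.2 The effect of the unseen decay rates

For two skins and an integer $K$, write
$$
\log D_a-\log D_{\tilde a}=F_0+F_1,
$$
where $F_0$ collects the terms with $k\le K$ and $F_1$ those with $k>K$. Let $R=\omega_K/(2\sqrt A)$. Then $R\asymp K$, and $\lambda_k,\tilde\lambda_k\ge4R^2$ for $k>K$.

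**Proposition 3.1.** *Let $a,\tilde a\in\mathcal A_s$, let $K$ be large, and suppose that $|\lambda_k-\tilde\lambda_k|\le\varepsilon\le R^{-s}$ for $k\le K$. Then $|F_0(i\omega)|\le C\varepsilon$ for real $\omega$, and $|\ell(a)-\ell(\tilde a)|\le CR^{-s-1}$. Moreover,*
$$
|F_1(z)|\le\frac{CR^{-s-2}|z|}{(1+|z|/R^2)^{1/2}}\qquad\text{on }\{|z|<R^2/16\}\cup\{|\arg z|<3\pi/4\}. \tag{18}
$$

*Proof:* For $\lambda>0$ and $\operatorname{Re}\kappa>0$ we have $|\lambda+\kappa^2|\ge|\kappa|\operatorname{Re}\kappa$. Hence, by (3),
$$
|F_0(\kappa^2)|=\Big|\sum_{k\le K}\int_{\lambda_k}^{\tilde\lambda_k}\frac{\kappa^2\,d\lambda}{\lambda(\lambda+\kappa^2)}\Big|\le C\varepsilon X.
$$
This proves the first claim. Put $V(\kappa)=F_1(\kappa^2)$. By Lemma 3.2, for $\operatorname{Re}\kappa>0$ and $|\kappa|\ge R/8$,
$$
V(\kappa)=\Pi(\kappa)+O(R^{-s}X^{s+2}),\qquad\Pi(\kappa)=(\ell(a)-\ell(\tilde a))\kappa+\sum_{0\le j<s}\pi_j\kappa^{-j}, \tag{19}
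$$
where $\pi_j=c_j(a)-c_j(\tilde a)$.

On the other hand, $V$ is even and analytic in $|\kappa|<2R$, with $V(0)=0$. Its Taylor series thus contains none of the powers that occur in $\Pi$. To exploit this, set $\vartheta=\kappa\,d/d\kappa$ and
$$
\mathcal D=(\vartheta-1)\prod_{0\le j<s}(\vartheta+j),\qquad\text{so that}\quad\mathcal D\Pi=0.
$$
Apply Cauchy's estimates to $V-\Pi$ on discs of radius $\operatorname{Re}\kappa/2$. For an integer $N$ depending only on $s$, we obtain
$$
|\mathcal DV(\kappa)|\le CR^{-s}\big(R/|\operatorname{Re}\kappa|\big)^N
$$
on the right half of the circle $|\kappa|=R$. By evenness the bound holds on the left half too.

On that circle $|1+\kappa^2/R^2|=2|\operatorname{Re}\kappa|/R$. The maximum principle, applied to $(1+\kappa^2/R^2)^N\mathcal DV$, therefore gives $|\mathcal DV|\le CR^{-s}$ for $|\kappa|\le R/2$.

For $k\ge1$, the operator $\mathcal D$ multiplies $\kappa^{2k}$ by a number that is at least one. So the coefficient of $\kappa^{2k}$ in $V$ is at most $CR^{-s}(R/2)^{-2k}$ in modulus. Summing,
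$$
|V(\kappa)|\le CR^{-s-2}|\kappa|^2\qquad\text{for }|\kappa|\le R/4. \tag{20}
$$

By (19) and (20), $|\Pi|\le CR^{-s}$ on the real interval $[R/8,R/4]$. Rescale by $R$ and use the equivalence of norms in finite dimensions. This gives
$$
|\ell(a)-\ell(\tilde a)|\le CR^{-s-1},\qquad|\pi_j|\le CR^{j-s}.
$$
Inserting these bounds in (19) yields $|V(\kappa)|\le CR^{-s-1}|\kappa|$ for $|\kappa|\ge R/4$ and $|\arg\kappa|<3\pi/8$. Together with (20), this is (18). ∎

### 3.3 A skin that attains the bound

Fix a nonzero $\beta\in C_c^\infty(1,2)$ that is odd about $3/2$, nonnegative on $(1,3/2)$, and bounded by one. Put $\beta_j=\beta(j/K)$. Then
$$
\sum_j\beta_j=0,\qquad\int_1^2\beta(x)x^{-2}dx>0. \tag{21}
$$

**Proposition 3.2.** *There is $c_0\in(0,1/4)$ such that, for every integer $K\ge1$ and $\delta=c_0K^{-s}$, some $a\in\mathcal A_s$ satisfies*
$$
D_a(z)=D_1(z)\Big(1-\frac\delta K\sum_j\beta_j\frac{\omega_j^2}{z+\omega_j^2}\Big). \tag{22}
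$$

*Proof:* We prescribe $\gamma$ in (11) and then recover $a$. On $[-1,1]$ define the odd functions
$$
W(x)=\frac\delta K\sum_j\beta_j\frac{\omega_j\sin\omega_jx}{\cos\omega_j},\qquad\xi(x)=\theta(x-x^3),
$$
where $\theta$ is chosen so that $\int_0^1x(W+\xi)\,dx=0$. Both vanish at $x=1$, the first by (21) and $\omega_j\tan\omega_j=1$. Let
$$
\gamma(t)=(W+\xi+\xi')(1-2t),\qquad0\le t\le1.
$$
Then $\int_0^1\gamma=\int_0^1t\gamma(t)\,dt=0$.

To estimate $\gamma$, note that
$$
W(1-2t)=\frac\delta K\sum_j\beta_j(\cos2\omega_jt-\omega_j\sin2\omega_jt)=-\pi\delta\sum_j\frac jK\,\beta\Big(\frac jK\Big)\sin2\pi jt+O(\delta).
$$
Two summations by parts bound the last sum by $CK/(1+K^2\min(t,1-t)^2)$. Hence $\|W\|_1\le C\delta$ and $|\theta|\le C\delta$. Termwise differentiation then gives $\|\gamma\|_{N,K}\le C\delta$ for $N=\lceil s\rceil+1$. For small $c_0$, Lemma 3.1(iii) provides $b$ with $\Gamma b=\gamma$ and $\|b\|_{N,K}\le C\delta$.

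Set $p(y)=\exp(-2\int_y^1b)$, so that $p(1)=1$, and define $U$ and $Z$ from $p$ as in Section 3.1. As $\kappa\to0$, the definition of $Z$ gives
$$
Z(1,\kappa)=p(0)^{-1/2}\Big(1+\kappa\int_0^1p\Big)+O(\kappa^2).
$$
The two vanishing moments of $\gamma$ give $Z(1,\kappa)=1+\kappa+O(\kappa^2)$. Hence $p(0)=1$ and $\int_0^1p=1$.

The formulas $\zeta=\int_y^1p$ and $a(\zeta)=p(y)^2$ thus define a diffusivity on exactly $[0,1]$, with $\ell(a)=1$. Its variation is at most $C\delta$. By the chain rule, $\|(a-1)^{(j)}\|\le C\delta K^j$ for $j\le N$. Interpolation gives $\|a-1\|_{C^s}\le C\delta K^s=Cc_0$ when $s>0$. Since $A>1$, we have $a\in\mathcal A_s$ for small $c_0$.

Finally, (11) and an integration by parts give
$$
D_a(\kappa^2)-D_1(\kappa^2)=\int_0^1\big(\xi'\cosh\kappa x+(W+\xi)\,\kappa\sinh\kappa x\big)dx=-\int_0^1W'\cosh\kappa x\,dx.
$$
Now (22) follows from
$$
\int_0^1\cos\omega_jx\,\cosh\kappa x\,dx=\frac{D_1(\kappa^2)\cos\omega_j}{\kappa^2+\omega_j^2}.\qquad∎
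$$

**Remark 3.1.** Take instead $W=0$, and let $\xi$ be a small nonzero odd polynomial with $\xi(1)=\int_0^1x\xi=0$. The same construction gives a nonconstant $a$ with $D_a=D_1$. So the diffusivity is not identifiable, even though the input is.

## 4 Inference on the BAC curve

### 4.1 Stability and upper bounds

We use the following theorem of Krein (1938); see also Achieser (1956). For each $r\ge1$ there is a real $J\in L^1(\mathbb R)$ such that
$$
\|J\|_1=\mathcal K_r\qquad\text{and}\qquad\mathcal LJ(i\omega)=(i\omega)^{-r}\quad\text{for }|\omega|\ge1.
$$

At the cost of increasing $\|J\|_1$ by any $\eta>0$, we may take $\mathcal LJ(i\omega)$ to be smooth. To see this, subtract from $J$ an integrable function whose transform is smooth and equals $(i\omega)^{-r}$ for $|\omega|\ge1$. The difference has spectrum in $[-1,1]$, so it can be approximated in $L^1$ by functions with transforms in $C_c^\infty(-1,1)$.

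Then $1-(i\omega)^r\mathcal LJ(i\omega)$ is the transform of a Schwartz function $\psi$ with spectrum in $[-1,1]$, and $h-\psi*h=J*h^{(r)}$. For $\Omega\ge1$ put $\phi_\Omega(t)=\chi(t)\,\Omega\psi(\Omega t)$. This function is admissible and satisfies
$$
\|\phi_\Omega\|_1\le C,\qquad|\mathcal L\phi_\Omega(i\omega)|\le Ce^{-c(|\omega|-\Omega)_+^{2/3}}. \tag{23}
$$
It differs from $\Omega\psi(\Omega\,\cdot)$ by $O(\Omega^{-r-1})$ in $L^1$. Hence, for $h=g-\tilde g$ with $g,\tilde g\in\mathcal G_r$,
$$
\|h-h*\phi_\Omega\|\le2M(\mathcal K_r+\eta)\Omega^{-r}+C\Omega^{-r-1}. \tag{24}
$$

**Theorem 4.1.** *Let $g,\tilde g\in\mathcal G_r$ and $\eta\in(0,1)$. Suppose that $\Delta\le e^{-L}$, with $L$ sufficiently large. If $a,\tilde a\in\mathcal A$, then $\|g-\tilde g\|\le CL^{-1/2}$. If $a,\tilde a\in\mathcal A_s$, then*
$$
\|g-\tilde g\|\le2M(\mathcal K_r+2\eta)\left(\frac{\ell(a)^2}{2(1-\eta)^2L^2}\right)^r+CL^{-1-s/2}. \tag{25}
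$$
*The last term may be omitted when $a=\tilde a$.*

*Proof:* Members of $\mathcal G_r$ are uniformly Lipschitz, so $\|g\|^2\le C\|g\|_1$. By (7),
$$
\|g\|_1<e^{-L/4}\quad\text{implies}\quad\|g\|+\|\tilde g\|\le Ce^{-L/8}. \tag{26}
$$
In that case all the claims hold. Otherwise Lemma 2.2 applies, with $K\asymp\sqrt L$ and $\varepsilon=e^{-L/4}$. It suffices to bound $h=g-\tilde g$ on $[0,\tau]$.

*Measurable skin.* Let $\lambda_k^*=\max(\lambda_k,\tilde\lambda_k)$. Let $Q$ and $\tilde Q$ be the laws (5) with transforms $D^*/D_a$ and $D^*/D_{\tilde a}$. Their means are at most
$$
\sum_k|\lambda_k^{-1}-\tilde\lambda_k^{-1}|\le C\varepsilon+C/K.
$$
Hence $\|g-Q*g\|+\|\tilde g-\tilde Q*\tilde g\|\le CL^{-1/2}$. Moreover,
$$
(Q*g-\tilde Q*\tilde g)*\phi_\Omega=(f-\tilde f)*D^*(\partial)\phi_\Omega.
$$
For $\Omega=L$ the right side is $O(e^{-L+C\sqrt L})$ on $[0,\tau]$, by (8) and (23). The first claim now follows from (24).

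*Skin in $\mathcal A_s$.* Write $F=F_0+F_1$ and $\Omega_0=2(1-\eta)^2L^2/\ell(a)^2$. By (4),
$$
h*\phi_\Omega=(f-\tilde f)*D_a(\partial)\phi_\Omega+S, \tag{27}
$$
where
$$
S(t)=\frac1{2\pi}\int_{\mathbb R}\big(e^{F(i\omega)}-1\big)\,\mathcal L\phi_\Omega(i\omega)\,\mathcal L\tilde g(i\omega)\,e^{i\omega t}d\omega.
$$
Let $\Omega\le\Omega_0$. By (8), (16) and (23), the first term on the right of (27) is bounded on $[0,\tau]$ by
$$
Ce^{-L}\Omega^{5/2}e^{\ell(a)\sqrt{\Omega/2}}\le CL^5e^{-\eta L}.
$$
If $a=\tilde a$ then $S=0$, and taking $\Omega=\Omega_0$ in (24) completes the proof.

In general, let $R\asymp\sqrt L$ be as in Proposition 3.1, and take
$$
\Omega=\min(\Omega_0,R^{2s+2})\ge R^2.
$$
If $\Omega<\Omega_0$ then $\Omega^{-r}\le R^{-s-2}$. So in either case (25) follows once we show that $\|S\|\le CR^{-s-2}$.

Let $\chi_2$ be smooth, equal to one on $[-2,2]$, and supported in $[-3,3]$. We have $|e^{F(i\omega)}|\le|D_a(i\omega)|$. By (23), inserting $\chi_2(\omega/\Omega)$ into the integral therefore changes $S$ by $O(e^{-c\Omega^{2/3}})$.

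By (18) and the choice of $\Omega$, we have $|F_1(z)|\le C$ on the part of its domain where $|z|\le4\Omega$. Replacing $F$ by $F_1$ thus changes the truncated integral by $O(\Omega\varepsilon)$. Both errors are smaller than every power of $1/L$.

What remains is $\tilde g'*\phi_\Omega*\Xi^\vee$, where $\Xi^\vee$ is the inverse Fourier transform of
$$
\Xi(\omega)=\chi_2(\omega/\Omega)\,\frac{e^{F_1(i\omega)}-1}{i\omega}.
$$
By (18) and Cauchy's estimate on discs of radius $c(R^2+|\omega|)$,
$$
|\Xi(\omega)|+(R^2+|\omega|)\,|\Xi'(\omega)|\le CR^{-s-2}(1+|\omega|/R^2)^{-1/2}.
$$
Use a smooth dyadic partition to write $\Xi=\sum_{j\ge0}\Xi_j$, where $R^2+|\omega|\asymp2^jR^2$ on the support of $\Xi_j$. The Carlson–Beurling inequality $\|\Xi_j^\vee\|_1^2\le C\|\Xi_j\|_2\|\Xi_j'\|_2$ gives
$$
\|\Xi_j^\vee\|_1\le CR^{-s-2}2^{-j/2}.
$$
Summing over $j$, and using $\|\tilde g'\|\,\|\phi_\Omega\|_1\le C$, we obtain $\|S\|\le CR^{-s-2}$. ∎

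*Proof of the upper bounds in Theorem 2.2:* Let $\alpha$ be fixed or equal to $e^{-\sqrt{\log n}}$. The curves $f_{a,g}$ are uniformly bounded and Lipschitz. Comparing integrals with Riemann sums, any two members of $\mathcal C$ satisfy
$$
\Delta\le\frac{2T\sigma}{\sqrt{n\alpha}}+\frac Cn=:e^{-L},\qquad\text{where }L\sim\tfrac12\log n.
$$
So Theorem 4.1 bounds $\|g^+-g^-\|$.

When $\mathcal C$ contains the true pair $(a_0,g_0)$, we have $\|\widehat g-g_0\|\le\|g^+-g^-\|/2$. The complementary event contributes $O(e^{-\sqrt{\log n}})$ to the risk, which is negligible. This proves the upper bounds in (b) and, on letting $\eta\to0$, the upper bound in (a).

For (c), the condition $s>4r-2$ makes the last term in (25) of smaller order than the first. If $\|g_0\|_1<e^{-L/4}$, the band has width $O(e^{-L/8})$ by (26). Otherwise Lemma 2.2 and Proposition 3.1 give $|\ell(a)-\ell(a_0)|\le CL^{-1/2}$ for every $(a,g)\in\mathcal C$. Since $\eta$ is arbitrary, (25) bounds the half-width by $(1+o(1))\rho_n(a_0)$, uniformly in the true pair. ∎

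### 4.2 Lower bounds

Suppose that two parameter pairs, depending on $n$, satisfy $\|f-\tilde f\|=o(n^{-1/2})$. The Kullback–Leibler divergence between the two Gaussian data laws then tends to zero, and so does their total variation distance. Every estimator therefore has risk at least
$$
\big(\tfrac12-o(1)\big)\|g-\tilde g\| \tag{28}
$$
at one of the two pairs. Likewise, any band with coverage $1-\alpha>1/2$ contains both curves with probability at least $1-2\alpha-o(1)$. So the constructions below also limit the width of every valid band.

*Proof of the lower bound in Theorem 2.2(a):* Fix $\eta\in(0,1)$. The Euler spline of order $r$ is $2\pi$-periodic with mean zero. Its $r$th derivative is bounded by one and its maximum is $\mathcal K_r$. A translated Fejér mean of it is a trigonometric polynomial $P$ without constant term, with $\|P^{(r)}\|\le1$ and $P(0)\ge(1-\eta)\mathcal K_r$.

Let $\chi_1$ be an admissible function supported in $(-\tau/4,\tau/4)$, with $0\le\chi_1\le1=\chi_1(0)$. Put
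$$
h(t+\tau/2)=(1-\eta)M\,\Omega^{-r}P(\Omega t)\chi_1(t),\qquad\Omega=\frac{\log^2n}{2\ell(a)^2(1-\eta)^3}.
$$
Choose a smooth $g_0\in\mathcal G$ that is positive on $[\tau/4,3\tau/4]$ and has $\|g_0^{(r)}\|\le\eta M/2$. Then $g_0\pm h\in\mathcal G_r$ for large $n$, and $\|h\|\ge(1-\eta)^{3r+2}\rho_n(a)$.

Split the Fourier integral of $H_a*h$ at $|\omega|=(1-\eta)\Omega$. On the inner part use the admissibility of $\chi_1$, and on the outer part use (16). This gives
$$
\|H_a*h\|\le Ce^{-c\Omega^{2/3}}+Ce^{-\ell(a)\sqrt{(1-\eta)\Omega/2}}=o(n^{-1/2}).
$$
Apply (28) to the pairs $(a,g_0\pm h)$, and let $\eta\to0$. ∎

We finish the proof of the main theorem with the bound that is due to the unknown skin.

*Proof of the lower bound in Theorem 2.2(b):* Part (a), with $a\equiv1$, gives the order $(\log n)^{-2r}$. It remains to obtain $(\log n)^{-1-s/2}$.

Let $K=\lceil(4\log n/\tau)^{1/2}\rceil$, and take $a$ and $\delta$ from Proposition 3.2. Fix a smooth $g_0\ge0$ supported in $[0,\tau/2]$, and a point $t_0$ with $g_0'(t_0)>0$. Define
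$$
g_1=e_{K^2}*g_0,\qquad g_2=g_1-\frac\delta K\sum_j\beta_j\,e_{\omega_j^2}*g_1.
$$
By (22), $H_1*g_1=H_a*g_2$ exactly.

Whenever $\beta_j\ne0$ we have $\omega_j^2\ge2K^2$, and hence $e_{\omega_j^2}*e_{K^2}\le2e_{K^2}$. So $g_2$ is the convolution of $g_0$ with a kernel lying between $\frac12e_{K^2}$ and $\frac32e_{K^2}$. It follows that $g_1$ and $g_2$ are nonnegative, and that their derivatives of each order are bounded by $3/2$ times the corresponding norm for $g_0$. On $[3\tau/4,\infty)$ both functions are $O(e^{-K^2\tau/4})=O(1/n)$.

Multiply both by a fixed smooth cutoff with values in $[0,1]$, equal to one up to $3\tau/4$ and to zero from $\tau$ on. If $g_0$ has been scaled by a small constant, the products lie in $\mathcal G_r$. Their TAC curves, through the skins $1$ and $a$ respectively, differ by $O(1/n)$.

The cutoff does not change the values at $t_0$. Using $\sum_j\beta_j=0$ and $g_1-e_\lambda*g_1=\lambda^{-1}e_\lambda*g_1'$, we get
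$$
(g_2-g_1)(t_0)=\frac\delta K\sum_j\frac{\beta_j}{\omega_j^2}\,(e_{\omega_j^2}*g_1')(t_0)=\frac\delta{K^2}\Big(\frac{g_0'(t_0)}{\pi^2}\int_1^2\frac{\beta(x)}{x^2}\,dx+o(1)\Big).
$$
By (21) this is at least $cK^{-s-2}\asymp(\log n)^{-1-s/2}$. Now apply (28). ∎

## 5 Constant diffusivity: $M$-estimation without breath data

We return to the model of Allayioti et al. (2020), in which $a$ is a constant $q$ and
$$
D_q(z)=\cosh\sqrt{z/q}+\sqrt{qz}\,\sinh\sqrt{z/q}.
$$
Here a scalar estimating equation can replace the calibration of $q$. It requires the deconvolved input to average to zero over a window in which the wearer is sober. With $\chi$ and $t_*$ as in Section 2.2, and $f$ the true TAC curve, set
$$
w_q(t)=(D_q(\partial)\chi)(t_*-t),\qquad\mathcal U_n(q)=\frac Tn\sum_{j=1}^nY_jw_q(t_j),\qquad\mathcal U(q)=\int_0^Tf\,w_q.
$$
Let $\widehat q_n$ be the largest root of $\mathcal U_n$ in $[A^{-1},A]$.

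**Theorem 5.1.** *Let $a\equiv q_0\in(A^{-1},A)$, and let $g\in\mathcal G$ with $\|g\|_1>0$. Suppose that the errors are i.i.d. with mean zero and variance $\sigma^2$. Then $\mathcal U'(q_0)>0$, the root $\widehat q_n$ exists with probability tending to one, and*
$$
\sqrt n\,(\widehat q_n-q_0)\to_d\mathcal N\Big(0,\ \frac{\sigma^2T\|w_{q_0}\|_2^2}{\mathcal U'(q_0)^2}\Big).
$$

*Proof:* First, $\mathcal U(q_0)=(g*\chi)(t_*)=0$.

For $q>q_0$ the min-max principle gives $\lambda_k(q)\ge\lambda_k(q_0)$. Hence $\mathcal U(q)=(Q*g*\chi)(t_*)$, where $Q$ is the law (5). Restrict to the event that $I_1=1$ and that the remaining terms in (5) sum to at most $d/4$. Since $e_{\lambda_1}*g\ge c\|g\|_1$ on $[\tau,T]$, we obtain
$$
\mathcal U(q)\ge c\|g\|_1\Big(1-\frac{\lambda_1(q_0)}{\lambda_1(q)}\Big).
$$
The derivative $\lambda_1'(q)$ equals $\int_0^1u_1'^2$, where $u_1$ is the normalized first eigenfunction. It is positive because the boundary condition at zero rules out a constant $u_1$. So $\mathcal U>0$ on $(q_0,A]$, and $\mathcal U'(q_0)>0$.

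Every $q$-derivative of $D_q(i\omega)$ is $O(e^{C\sqrt{|\omega|}})$, so $w_q(t)$ is smooth in both variables. By (16), $f$ is smooth too. Thus $\mathcal U_n-\mathcal U$ and its first two derivatives have mean $O(1/n)$ and variance $O(1/n)$, uniformly in $q$. By Sobolev embedding, $\mathcal U_n$ and $\mathcal U_n'$ converge uniformly in probability to $\mathcal U$ and $\mathcal U'$.

Fix a small interval around $q_0$. With probability tending to one, $\mathcal U_n$ changes sign in this interval and has no root to its right. So $\widehat q_n$ exists and is consistent. Lindeberg's theorem gives
$$
\sqrt n\,\mathcal U_n(q_0)\to_d\mathcal N(0,\sigma^2T\|w_{q_0}\|_2^2),
$$
and the mean value theorem completes the proof. ∎

**Remark 5.1.** Neither sobriety nor nonnegativity can be dropped from Theorem 2.1, even for constant diffusivity. With $Q$ as in the last proof, the pairs $(q_0,g)$ and $(q,Q*g)$ have the same TAC. The second input is nonnegative and as smooth as the first, but it does not return to zero. If instead signs are unrestricted, take a translate $\phi$ of an admissible function, with support in $(0,\tau)$. Then the input $D_q(\partial)\phi$ vanishes outside $[0,\tau]$ and produces the TAC curve $\phi$, for every $q$.

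## References

Abramovich, F., Pensky, M. and Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electron. J. Stat.* 7.

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Allayioti, M., Bartroff, J., Goldstein, L., Liu, H., Luczak, S. and Rosen, G. (2020). $M$-estimation and deconvolution in a diffusion model with application to biosensor transdermal blood alcohol monitoring. arXiv:2002.05335.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11.

Chen, L., Jiang, Y., Liu, H., Tao, L. and Zheng, S. (2026). Recovering evolution equations from a single finite-time passive boundary observation. arXiv:2612.41718.

Dai, Z., Rosen, I. G., Wang, C., Barnett, N. and Luczak, S. E. (2016). Using drinking data and pharmacokinetic modeling to calibrate transport model and blind deconvolution based data analysis software for transdermal alcohol biosensors. *Math. Biosci. Eng.* 13.

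Denisov, S. A. (2006). Continuous analogs of polynomials orthogonal on the unit circle and Krein systems. *Int. Math. Res. Surv.*

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Fattorini, H. O. and Russell, D. L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Ration. Mech. Anal.* 43.

Feizmohammadi, A. (2025). Reconstruction of 1D evolution equations and their initial data from one passive measurement. *SIAM J. Math. Anal.*

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Hirschman, I. I. and Widder, D. V. (1955). *The Convolution Transform*. Princeton University Press.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* 37.

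Krein, M. G. (1938). On the best approximation of continuous differentiable functions on the whole real axis. *Dokl. Akad. Nauk SSSR* 18.

Marletta, M. and Weikard, R. (2005). Weak stability for an inverse Sturm–Liouville problem with finite spectral data and complex potential. *Inverse Problems* 21.

Pierce, A. (1979). Unique identification of eigenvalues and coefficients in a parabolic problem. *SIAM J. Control Optim.* 17.

Rosen, I. G., Luczak, S. E. and Weiss, J. (2014). Blind deconvolution for distributed parameter systems with unbounded input and output and determining blood alcohol concentration from transdermal biosensor data. *Appl. Math. Comput.* 231.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.* 80.

Sirlanci, M., Rosen, I. G., Luczak, S. E., Fairbairn, C. E., Bresin, K. and Kang, D. (2018). Deconvolving the input to random abstract parabolic systems: a population model-based approach to estimating blood/breath alcohol concentration from transdermal alcohol biosensor data. *Inverse Problems* 34.

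Stark, P. B. (1992). Inference in infinite-dimensional inverse problems: discretization and duality. *J. Geophys. Res.* 97.

Suzuki, T. and Murayama, R. (1980). A uniqueness theorem in an identification problem for coefficients of parabolic equations. *Proc. Japan Acad. Ser. A* 56.

Tautenhahn, U. (1997). Optimal stable approximations for the sideways heat equation. *J. Inverse Ill-Posed Probl.* 5.

Wagner, J. G. and Nelson, E. (1963). Per cent absorbed time plots derived from blood level and/or urinary excretion data. *J. Pharm. Sci.* 52.
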